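\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Bernoulli}{Bernoulli}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\clip}{clip}

\title{The Optimal Bias-Variance Tradeoff of\\ Single-Sample Binary Gradient Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradients through binary random variables are often estimated with the Gumbel-Softmax relaxation, which at temperature $\tau$ has bias $O(\tau)$ and variance $O(1/\tau)$. We determine how much better one can do with one forward and one backward pass, uniformly in the number of independent binary units. For every $k$ we give a relaxation with a random temperature and a signed weight that has variance $O(1/\tau)$ and bias at most $M_k(k^2\tau)^k$. Here $M_k$ measures the joint nonlinearity of the loss gradient in $k$ units. We then prove that no single-sample estimator, linear or not, has a better rate. For losses with partial derivatives bounded by one, the least worst-case bias at variance $1/\tau$ is $(c_k+o(1))M_k\tau^k$. The constant solves a one-dimensional extremal problem, with $c_1=1$, $c_2=16$ and $(2k)!/e\le c_k\le k^{2k}$. For equiprobable states and $M_k=0$, the bias can be removed exactly when the allowed variance is at least $(2k-1)^2$.
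\end{abstract}

\section{Introduction}
Autoencoders with binary codes and networks with stochastic binary weights are trained by differentiating an expected loss in the probabilities of many Bernoulli variables. Flipping the units one at a time is too expensive, so all components of the gradient are usually obtained from one joint sample. Score function estimators~\cite{Williams} and their single-query generalizations~\cite{Sornwanee} do this without bias, but their variance scales with the fluctuations of the whole loss. Gumbel-Softmax (GS)~\cite{Jang,Maddison} differentiates a relaxed sample instead. Shekhovtsov~\cite[Props.~1 and~2]{S21} proved that its bias is $O(\tau)$ and its variance is $O(1/\tau)$ as the temperature $\tau$ tends to zero.

Several methods improve on parts of this tradeoff. The piecewise linear relaxation (PWL) of Andriyash et al.~\cite{PWL} is unbiased for one unit, but relaxing the other units brings back a first-order bias. Gumbel-Rao~\cite{GR} lowers the variance of straight-through GS and leaves its mean unchanged. DARN~\cite{DARN}, ZGR~\cite{S23} and ReinMax~\cite{ReinMax} are unbiased for quadratic losses, and~\cite{WangBui} reduces the variance of ReinMax. He and Wu~\cite{Fini} obtain exactness for higher polynomial degrees, under a condition on a moment matrix that for a binary variable holds only up to degree two. Closest to our construction, Meng et al.~\cite[Thm.~2]{Trident} apply Richardson extrapolation to two GS temperatures and state an $O(\tau^2)$ bound for the bias of the Jacobian of a relaxed variable. We are not aware of an earlier result that reaches all orders at variance $O(1/\tau)$ uniformly in the number of units, or that identifies the best possible tradeoff.

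\paragraph{Contribution}
We replace the bias $O(\tau)$ of~\cite{S21} by $O(\tau^k)$, for any $k$, at the same order of variance and with the same single evaluation of the loss gradient (Theorem~\ref{thm:upper}). The bound is non-asymptotic and accounts for the relaxation of all units at once. Our main result is the matching statement for arbitrary estimators (Theorem~\ref{thm:exact}), which gives the optimal tradeoff with its asymptotic constant. It covers every way of choosing the sample and every nonlinear use of the value and gradient of the loss, even with the exact expected loss supplied as a baseline. The same argument gives the exact variance at which unbiased estimation becomes possible (Theorem~\ref{thm:threshold}).

\paragraph{Outline}
Section~\ref{sec:background} fixes the problem and the measure of nonlinearity. Section~\ref{sec:xr} constructs the estimator and Section~\ref{sec:lower} treats arbitrary estimators. Their proofs are collected in Appendices~\ref{app:xr} and~\ref{app:lower}, respectively. Section~\ref{sec:conclusion} lists the findings and their limits. The paper is theoretical and reports no experiments.

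\section{Background}\label{sec:background}
Let $x_j\sim\Bernoulli(p_j)$, $j=1,\dots,n$, be independent, with $0<p_j<1$. Let the loss $f$ be continuously differentiable on $[0,1]^n$. We write $x^{j\to y}$ for $x$ with its $j$-th entry set to $y$, and $\|\cdot\|$ for the supremum norm. The quantities to be estimated are
\begin{equation}\label{eq:g}
g_i=\frac{\partial}{\partial p_i}\E[f(x)]=\E\big[f(x^{i\to1})-f(x^{i\to0})\big]=\E\int_0^1\partial_i f(x^{i\to y})\dd y .
\end{equation}
For one unit and the gradient in $\eta=\logit(p)$, the leading terms of the bias and of the variance of GS are, respectively~\cite[App.~A]{S21},
\begin{equation}\label{eq:gs}
\tau\,p(1-p)(2p-1)\int_0^1 f'(v)\logit(v)\dd v,\qquad
\frac{p(1-p)}{\tau}\int_0^1 f'(v)^2v(1-v)\dd v .
\end{equation}
Thus the bias is of order $\tau$ already for $f(x)=x^2$ and $p\ne\frac12$.

For one unit the tradeoff is avoidable, since by~\eqref{eq:g} the derivative at a uniform point is unbiased~\cite{PWL}. With $n$ units one can relax a single randomly chosen unit in this way, but this multiplies the second moment by $n$. We therefore ask for guarantees that are uniform in $n$.

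Two characteristics of the loss enter them. The first is $L(f)=\max_i\|\partial_if\|$. For the second, let
\[
(D_jG)(x)=G(x)-(1-x_j)\,G(x^{j\to0})-x_j\,G(x^{j\to1})
\]
be the deviation of a function $G$ from its linear interpolant in $x_j$. These operators commute, and we write $D_J=\prod_{j\in J}D_j$. For $k\ge1$ define
\begin{equation}\label{eq:M}
M_k(f)=\max_i\sum_{J\not\ni i,\ |J|=k}\|D_J\,\partial_if\| .
\end{equation}
No higher derivatives are needed for this definition. Since $D_j$ annihilates functions that are affine in $x_j$, we have $M_k(f)=0$ for every polynomial of degree at most $2k$, and for every sum of terms involving at most $k$ units each. For smooth $G$, the function $D_jG$ is an integral of $\partial_j^2G$ against a kernel of mass $x_j(1-x_j)/2$, so
\begin{equation}\label{eq:Dbound}
\|D_JG\|\le 8^{-|J|}\Big\|\Big(\prod_{j\in J}\partial_j^2\Big)G\Big\| .
\end{equation}

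\begin{example}\label{ex:decoder}
A linear Bernoulli decoder has the loss $f(x)=\sum_m(\log(1+e^{z_m})-y_mz_m)$, where $z=Ax+b$ and $y_m\in[0,1]$. Put $\Lambda=\max_i\sum_m|A_{mi}|$ and $\rho=\max_m\sum_jA_{mj}^2$. Then $L(f)\le\Lambda$. The sigmoid is bounded by one on the strip $|\operatorname{Im}z|\le\pi/2$, so by Cauchy's estimate its derivative of order $2k$ is at most $(2k)!(2/\pi)^{2k}$ in absolute value on $\Real$. Using~\eqref{eq:Dbound} and $\sum_{|J|=k}\prod_{j\in J}A_{mj}^2\le\rho^k/k!$, we get $M_k(f)\le\Lambda\,k!\,(2\rho/\pi^2)^k$. The size of the model enters only through $\Lambda$ and $\rho$.
\end{example}

\section{Extrapolated Relaxation}\label{sec:xr}
The mean of the PWL estimator is a polynomial in the temperature, and its value at zero is the true gradient. We extrapolate to that value while drawing only one temperature per sample.

A \emph{rule} is a nonzero finite signed measure $\nu$ on an interval $(0,\bar t\,]$, $\bar t\le1$, with finite \emph{cost} $\Gamma=\int t^{-1/2}\dd|\nu|(t)$. Given a rule, set $a_j=\min\{1,\,2\min(p_j,1-p_j)/\bar t\,\}$ and define
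\begin{subequations}\label{eq:xr}
\begin{align}
t&\sim\Gamma^{-1}t^{-1/2}\,|\nu|(\mathrm dt),\qquad W=\Gamma\sqrt t\;\frac{\mathrm d\nu}{\mathrm d|\nu|}(t),\\
\tilde x_j&=\clip_{[0,1]}\Big(\frac12+\frac{p_j-u_j}{a_jt}\Big),\qquad u_j\sim\U[0,1],\\
\hat g_i&=W\,\frac{\mathbf 1\{0<\tilde x_i<1\}}{a_it}\,\partial_if(\tilde x).
\end{align}
\end{subequations}
The variables $t,u_1,\dots,u_n$ are independent, and all units share the temperature $t$. The vector $\hat g$ is obtained by backpropagating $Wf(\tilde x)$ to $p$ with the $a_j$ held constant. A unit point mass $\nu$ gives PWL~\cite{PWL}.

\begin{lemma}\label{lem:moments}
For every rule, loss $f$ and unit $i$ there is a polynomial $h$ with $h(0)=g_i$ and $|h^{(k)}|\le k!\,M_k(f)$ on $[0,\bar t\,]$ for all $k\ge1$, such that
\[
\E[\hat g_i]=\int h\dd\nu,\qquad \E[\hat g_i^2]\le\Gamma^2L(f)^2/a_i .
\]
\end{lemma}
\noindent The proof is in Appendix~\ref{app:xr}. It remains to choose an accurate rule of small cost. The \emph{Lagrange rule} with distinct nodes $t_r$ puts the mass $w_r=\prod_{l\ne r}t_l/(t_l-t_r)$ at $t_r$.

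\begin{theorem}\label{thm:upper}
Let $k\ge1$ and $0<\tau\le1/(4k^2)$. Take $\bar t=4k^2\tau$ and the Lagrange rule with nodes
\[
t_r=4k^2\tau\cos^2\frac{r\pi}{2k+1},\qquad r=1,\dots,k .
\]
Then for all $n$, $p$, $f$ and $i$,
\[
\big|\E[\hat g_i]-g_i\big|\le M_k(f)\,(k^2\tau)^k,\qquad \E[\hat g_i^2]\le\frac{L(f)^2}{a_i\tau}.
\]
Here $a_i=1$ whenever $\min(p_i,1-p_i)\ge2k^2\tau$.
\end{theorem}
\noindent The proof is in Appendix~\ref{app:xr}. Since $a_i\ge2p_i(1-p_i)$, the estimate $p_i(1-p_i)\hat g_i$ of the gradient in the logit has variance at most $p_i(1-p_i)L(f)^2/(2\tau)$ for every $p$. This is the scaling of GS in~\eqref{eq:gs}.

Chebyshev nodes, with sampling effort proportional to the size of the weights, are classical in extrapolation design~\cite{HoelLevine}. Dropping the last extremal node follows the tilted Chebyshev nodes of Krebsbach et al.~\cite{Tilted}; here the nodes are adapted to a variance proportional to $1/t$. Evaluating one random term of a signed sum is also a standard device~\cite{RheeGlynn}.

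\begin{example}
For $k=2$, draw $W=\sqrt5-1$ with probability $\frac12+\frac1{\sqrt5}$ and $W=-\sqrt5-1$ otherwise, and use the temperature $t=W^2\tau$. The bias is at most $16M_2(f)\tau^2$.
\end{example}

It is pointed out in~\cite{S21} that a relaxed forward pass also biases other expectations, such as gradients in decoder parameters. The weight corrects these to the same order. For the rule of Theorem~\ref{thm:upper} we have $|W|\le2k$, and the proof shows that every continuous $G$ satisfies
\begin{equation}\label{eq:forward}
\big|\E[WG(\tilde x)]-\E[G(x)]\big|\le(k^2\tau)^k\sum_{|J|=k}\|D_JG\| .
\end{equation}

The order $k$ does not have to be chosen in advance.

\begin{proposition}\label{prop:universal}
There are numerical constants $\tau_0,C_1,C_2,\dots>0$ and rules $\nu_\tau$, $0<\tau\le\tau_0$, with $\bar t=1$ and the following properties. For all $n$, $p$, $f$ and $i$ we have $\E[\hat g_i^2]\le L(f)^2/(a_i\tau)$ and
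\[
\big|\E[\hat g_i]-g_i\big|\le C_kM_k(f)\,\tau^k\qquad\text{simultaneously for all }1\le k\le\sqrt{\tau_0/\tau}.
\]
\end{proposition}
\noindent The proof is in Appendix~\ref{app:xr}.

\section{Arbitrary Single-Sample Estimators}\label{sec:lower}
A \emph{single-sample estimator} draws a random seed $\omega$, whose law does not depend on $f$, chooses a point $X=X(\omega)\in[0,1]^n$, and returns
\[
\hat g=\Phi\big(\omega,\,f(X),\,\nabla f(X),\,\E[f(x)]\big)\in\Real^n
\]
for some measurable $\Phi$. It may be tuned to $n$, to $p$ and to the class of losses. This covers straight-through, DARN, ZGR, GS, straight-through GS, PWL, the estimator~\eqref{eq:xr}, and the score function estimator with the exact mean as its baseline.

Fix $p_0\in(0,\frac12]$ and any sequence $p_1,p_2,\dots$ in $[p_0,1-p_0]$. For a sequence $\mu=(\mu_k)_{k\ge1}$ in $[0,\infty]$, let $\F_n(\mu)$ consist of the losses on $n$ units with $L(f)\le1$ and $M_k(f)\le\mu_k$ for all $k$. The least bias that can be guaranteed at variance $1/\tau$ is
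\begin{equation}\label{eq:B}
B_\mu(\tau)=\sup_n\ \inf_{\hat g}\ \sup_{f\in\F_n(\mu)}\ \max_i\big|\E[\hat g_i]-g_i\big| ,
\end{equation}
where the infimum is over single-sample estimators with $\V[\hat g_i]\le1/\tau$ for all $i$ and all $f\in\F_n(\mu)$. The zero estimator shows that $B_\mu\le1$. We write $B_{k,M}$ when $\mu_k=M$ and the other entries of $\mu$ are infinite.

Let $\Hc_R$ be the set of functions on $[0,R]$ whose derivative of order $k-1$ is $k!$-Lipschitz. For a function $h$ on such an interval put $\|h\|_*=\max_t\sqrt t\,|h(t)|$. Define
\begin{equation}\label{eq:ck}
c_k(R)=\sup_{h\in\Hc_R}\big(h(0)-\|h\|_*\big),\qquad c_k=\lim_{R\to\infty}c_k(R).
\end{equation}
The limit exists because $c_k(R)$ is nonnegative and, by restriction of $h$, nonincreasing in $R$.

\begin{theorem}\label{thm:exact}
For every $k\ge1$ and $0<M<\infty$,
\[
B_{k,M}(\tau)=(c_k+o(1))\,M\tau^k\qquad\text{as }\tau\to0,
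\]
and estimators of the form~\eqref{eq:xr} attain this asymptote. The constants satisfy
\[
c_1=1,\qquad c_2=16,\qquad (2k)!/e\le c_k\le k^{2k}.
\]
\end{theorem}
\noindent The proof is in Appendix~\ref{app:lower}. For $k=1,2$ the explicit rule of Theorem~\ref{thm:upper} is therefore asymptotically optimal, including the constant. For general $k$ it reaches a small bias $\beta$ with variance $k^2(M/\beta)^{1/k}$, while any estimator needs $(1-o(1))(c_kM/\beta)^{1/k}$. As $(2k)!/e\ge(2k/e)^{2k}$, the explicit rule asymptotically loses at most a factor $e^2/4<1.85$ in variance, whatever the order.

When $M=0$ the tradeoff becomes a threshold.

\begin{theorem}\label{thm:threshold}
Let all $p_j=\frac12$, and consider the losses with $L(f)\le1$ and $M_k(f)=0$. Single-sample estimators that are unbiased on this class and satisfy $\max_i\V[\hat g_i]\le V$ on it exist for all $n$ if and only if $V\ge(2k-1)^2$.
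\end{theorem}
\noindent The proof is in Appendix~\ref{app:lower}. In particular, for equiprobable states all polynomials of degree at most $2k$ admit an unbiased estimator with variance at most $(2k-1)^2L(f)^2$ in any dimension. This extends the exactness of DARN, ZGR and ReinMax beyond quadratics.

If all $M_k$ are controlled, the optimal bias is smaller than any power of $\tau$. The growth found in Example~\ref{ex:decoder} corresponds to $\gamma=1$ below.

\begin{proposition}\label{prop:gevrey}
Let $\mu_k=\rho^k(k!)^\gamma$ with $\rho>0$ and $\gamma\ge0$. Then $B_\mu(\tau)=\exp\big(-\Theta(\tau^{-1/(2+\gamma)})\big)$ as $\tau\to0$.
\end{proposition}
\noindent The proof is in Appendix~\ref{app:lower}. All three lower bounds follow from a converse to Lemma~\ref{lem:moments}.

\begin{lemma}\label{lem:lower}
Let $h$ be smooth on $[0,1]$ with $H=\|h\|\in(0,\frac19]$, and put $m_k=\|h^{(k)}\|/k!$. Suppose that for some $0<C<\infty$,
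\begin{equation}\label{eq:admissible}
m_k\le\mu_k\quad\text{and}\quad km_k+(k+1)m_{k+1}\le C\mu_k\qquad\text{for all }k\ge1 .
\end{equation}
Then $B=B_\mu(\tau)$ satisfies
\[
B\ge h(0)-\kappa(H)\sqrt{1/\tau+B^2}\;\|h\|_*,\qquad \kappa(H)=\frac{1+\sqrt H}{1-\sqrt H-H}.
\]
\end{lemma}
\noindent The proof is in Appendix~\ref{app:lower}. Its idea is as follows. We build a loss for which $g_i\approx h(0)$, but a sample with a fraction $t$ of relaxed units reveals only $h(t)$, and only if unit $i$ is among them. For a typical $i$ this has probability $t$, which explains the weight $\sqrt t$ in $\|h\|_*$. Additive nuisance terms make the value of the loss and its other partial derivatives useless.

The reduction to a function of one counting variable is in the spirit of symmetrization for Boolean functions~\cite{NisanSzegedy}. Formula~\eqref{eq:ck} is an analogue of the exact tradeoffs known for linear functionals in Gaussian noise~\cite{Donoho,Low}, and one step of the proof uses a Hellinger change-of-expectation inequality of the kind studied in~\cite{DSH}. In our problem the observations are noiseless, so the noise has to be built into the loss, in a way that loses no constant factor.

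\section{Conclusion}\label{sec:conclusion}
We determined the dimension-free tradeoff between bias and variance for estimators that evaluate the loss and its gradient once.
\begin{itemize}
\item The first-order bias of GS is not forced by its variance or its cost. A random temperature and a signed weight give bias $O(\tau^k)$ for every $k$ at variance $O(1/\tau)$.
\item For each $k$, no single-sample estimator improves asymptotically on the best estimator of this form, even by a constant factor. The optimal constant is~\eqref{eq:ck}.
\item For equiprobable states and $M_k=0$, unbiasedness costs variance exactly $(2k-1)^2$.
\end{itemize}
The results concern one layer of independent units. The lower bounds are worst cases over the classes $\F_n(\mu)$, over the units and over $n$, so a particular architecture or a small model may admit better estimators. We have not evaluated $c_k$ in closed form for $k\ge3$, and the practical value of the estimator remains to be tested.

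\appendix
\begin{center}\LARGE Appendix\end{center}

\section{Extrapolated Relaxation}\label{app:xr}

\begin{proof}[Proof of Lemma~\ref{lem:moments}]
Let $K=\U[0,1]-\frac12(\delta_0+\delta_1)$, a signed measure on $[0,1]$, and let
\[
P_{j,t}=\Bernoulli(p_j)+a_jt\,K,\qquad 0\le t\le\bar t .
\]
Since $a_jt/2\le\min(p_j,1-p_j)$, this is a probability measure, and for $t>0$ it is the law of $\tilde x_j$ given $t$. For continuous $G$ we have $\int G\,K(\mathrm dx_j)=\int_0^1D_jG\dd x_j$.

Let $G$ be a continuous function of the units in a set $I$, and put $h_G(t)=\int G\prod_{j\in I}P_{j,t}(\mathrm dx_j)$. Each factor is affine in $t$. Hence $h_G$ is a polynomial, and the product rule gives
\[
\frac{h_G^{(k)}(t)}{k!}=\sum_{J\subseteq I,\ |J|=k}\Big(\prod_{j\in J}a_j\Big)\int D_JG\ \prod_{j\in J}\mathrm dx_j\prod_{j\in I\setminus J}P_{j,t}(\mathrm dx_j).
\]
As $a_j\le1$, it follows that
\begin{equation}\label{eq:hG}
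h_G(0)=\E[G(x)],\qquad |h_G^{(k)}(t)|\le k!\sum_{J\subseteq I,\ |J|=k}\|D_JG\|\quad\text{on }[0,\bar t\,].
\end{equation}

Take $I=\{j:j\ne i\}$, $G=\int_0^1\partial_if\dd x_i$ and $h=h_G$. Then $h(0)=g_i$ by~\eqref{eq:g}, and $\|D_JG\|\le\|D_J\partial_if\|$ gives the bound on $h^{(k)}$. Given $t$, the event $0<\tilde x_i<1$ has probability $a_it$. On this event $\tilde x_i$ is uniform and independent of the other units. Therefore
\[
\E[\hat g_i\mid t]=Wh(t),\qquad \E[\hat g_i^2\mid t]\le\frac{W^2L(f)^2}{a_it}=\frac{\Gamma^2L(f)^2}{a_i}.
\]
Finally, $\E[Wh(t)]=\int h\dd\nu$ by the definition of $W$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $T_l$ be the Chebyshev polynomial, $T_l(\cos\theta)=\cos l\theta$. For $m\ge0$ put
\[
Q_m(t)=(-1)^m\,T_{2m+1}(\sqrt t)/\sqrt t,\qquad s_r=\cos\frac{r\pi}{2m+1},\quad r=0,\dots,m .
\]
Then $Q_m$ is a polynomial of degree $m$ with leading coefficient $(-4)^m$. It satisfies $Q_m(0)=2m+1$, $\sqrt t\,|Q_m(t)|\le1$ on $[0,1]$, and $Q_m(s_r^2)=(-1)^{m-r}/s_r$. The zeros of $T_{2m+1}'$ are $\pm s_1,\dots,\pm s_m$, so $T'_{2m+1}(s)=(2m+1)4^m\prod_{r=1}^m(s^2-s_r^2)$. Setting $s=0$ gives $\prod_{r=1}^ms_r^2=4^{-m}$.

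Consider the Lagrange weights for the nodes $s_r^2$, with $r$ ranging either over $1,\dots,m$ or over $0,\dots,m$. In both cases exactly $m-r$ nodes lie below $s_r^2$, so $w_r$ has the sign $(-1)^{m-r}$. Thus
\begin{equation}\label{eq:signs}
\sum_r|w_r|/s_r=\sum_rw_rQ_m(s_r^2).
\end{equation}

Now let $m=k$ and $r=1,\dots,k$. For any $k$ distinct positive nodes $t_r$ and smooth $h$, the interpolation remainder is
\begin{equation}\label{eq:remainder}
h(0)-\sum_rw_rh(t_r)=\frac{h^{(k)}(t')}{k!}\prod_r(-t_r)\qquad\text{for some }t'\in[0,\max_rt_r].
\end{equation}
For $h=Q_k$ and the nodes $s_r^2$ the right-hand side equals $1$. Hence~\eqref{eq:signs} gives $\sum_r|w_r|/s_r=2k$. Scaling the nodes does not change the weights. So for every $\tau>0$ the nodes $t_r=4k^2\tau s_r^2$ satisfy
\begin{equation}\label{eq:cheb}
\sum_r\frac{|w_r|}{\sqrt{t_r}}=\frac1{\sqrt\tau},\qquad
\Big|h(0)-\sum_rw_rh(t_r)\Big|\le(k^2\tau)^k\max_{[0,4k^2\tau]}\frac{|h^{(k)}|}{k!}.
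\end{equation}
The theorem follows from Lemma~\ref{lem:moments}. Also $|W|\le\Gamma\sqrt{\bar t}=2k$, and~\eqref{eq:forward} follows from~\eqref{eq:cheb} and~\eqref{eq:hG} with $I=\{1,\dots,n\}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:universal}]
We use a smooth kernel of de la Vall\'ee Poussin type. Fix a smooth even function $\alpha$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. For an integer $N\ge1$ and $r=1,\dots,2N$ put
\[
K_N(\theta)=\sum_{l\in\mathbb Z}\alpha(l/N)e^{2\mathrm il\theta},\qquad
\theta_r=\frac{(2r-1)\pi}{8N},\qquad t_r=\sin^2\theta_r,\qquad w_r=\frac{K_N(\theta_r)}{2N}.
\]
The average of $\cos2l\theta_r$ over $r$ is zero for $0<l<4N$. If $P$ is a polynomial of degree less than $N$, then $P(\sin^2\theta)=\sum_{|l|<N}b_le^{2\mathrm il\theta}$. Its product with $K_N$ is a cosine polynomial in $2\theta$ of degree less than $3N$, with constant term $\sum_lb_l=P(0)$. Hence $\sum_rw_rP(t_r)=P(0)$.

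Fix an integer $q\ge1$. The coefficients of $(1-e^{2\mathrm i\theta})^qK_N(\theta)$ are $q$-th differences of $\alpha(l/N)$. At most $4N+q$ of them are nonzero, and each is bounded by $\|\alpha^{(q)}\|N^{-q}$. Since $|1-e^{2\mathrm i\theta_r}|=2\sin\theta_r$ and $r/(4N)\le\sin\theta_r\le r/N$, we obtain $|w_r|\le A_qr^{-q}$ with $A_q$ independent of $N$ and $r$.

With $q=1$, the cost is at most $4NA_1\sum_rr^{-2}\le AN$ for a numerical constant $A$. For $k\le N$, subtract from the polynomial $h$ of Lemma~\ref{lem:moments} its Taylor polynomial of degree $k-1$ at zero, on which the rule is exact. With $q=2k+2$, the bias is then at most
\[
M_k(f)\sum_r|w_r|t_r^k\le M_k(f)\,N^{-2k}A_{2k+2}\sum_rr^{-2}.
\]
Take $\tau_0=A^{-2}$ and $N=\lfloor\sqrt{\tau_0/\tau}\rfloor$. Then $\Gamma\le\tau^{-1/2}$ and $N^{-2}\le4\tau/\tau_0$, which proves the claim.
\end{proof}

\section{Arbitrary Single-Sample Estimators}\label{app:lower}

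\begin{proof}[Proof of Lemma~\ref{lem:lower}]
Fix $\beta>B$ and $\eps\in(0,1)$. For every $n$ there is an estimator whose components have bias at most $\beta$ and variance at most $1/\tau$ on $\F_n(\mu)$. Let $X$ be its sample, and put $v=\sqrt{1/\tau+\beta^2}$. We will let $n\to\infty$. Constants in $O(\cdot)$ may depend on $h,\eps,\beta,\tau,p_0$, but not on $n$, the estimator or its seed.

\medskip\noindent\emph{Step 1: choice of a unit.}
Choose a continuous $s\colon[0,1]\to[-1,1]$ that vanishes near $0$ and $1$, with $\int s=0$ and $\int|s|\ge1-\eps$. Choose a smooth $b\colon[0,1]\to[0,1]$ with $b(0)=b(1)=0$ and $b=1$ wherever $s\ne0$. Put
\[
\chi(y)=\int_0^ys,\qquad\varphi(y)=\int_0^y|s|,\qquad Y_i(x)=\frac1n\sum_{j\ne i}b(x_j),\qquad d_i=\sign(s(X_i))\,h(Y_i(X)),
\]
where $\sign0=0$. Let $\bar Y=\frac1n\sum_jb(X_j)$. If $d_i\ne0$, then $b(X_i)=1$ and $Y_i(X)=\bar Y-\frac1n$. There are at most $n\bar Y$ such units. If there is at least one, then
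\[
\frac1n\sum_id_i^2\le\bar Y\,h\big(\bar Y-\tfrac1n\big)^2\le\|h\|_*^2+H^2/n ,
\]
and otherwise the sum is zero. Taking expectations, we can fix a deterministic unit $i$ for which $d=d_i(\omega)$ satisfies
\begin{equation}\label{eq:d}
|d|\le H,\qquad\E[d^2]\le\|h\|_*^2+H^2/n .
\end{equation}

\medskip\noindent\emph{Step 2: a family of losses.}
Let $f_*(x)=\varphi(x_i)h(Y_i(x))-p_i\varphi(1)h(0)$. For $\theta\in\{-1,0,1\}$, $\xi\in\Real$ and $\zeta\in\Real^{2(n-1)}$ define
\[
f_{\theta,\xi,\zeta}(x)=\theta f_*(x)+\xi\chi(x_i)+\sum_{j\ne i}\big(\zeta_{j1}(x_j-p_j)+\zeta_{j2}(x_j^2-p_j)\big).
\]
On binary vectors $Y_i$ and $\chi$ vanish. So every such loss has expectation zero and has $g_i=\theta\varphi(1)h(0)$. We claim that for large $n$,
\begin{equation}\label{eq:member}
f_{\theta,\xi,\zeta}\in\F_n(\mu)\qquad\text{if }|\xi|\le1-|\theta|H\text{ and }\|\zeta\|_\infty\le\tfrac14 .
\end{equation}
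The derivative in $x_i$ is bounded by $|\theta|H+|\xi|\le1$, and the other derivatives by $\frac34+\|b'\|\,\|h'\|/n$. So $L\le1$ for large $n$.

The terms depending on one unit contribute nothing to~\eqref{eq:M}, so it remains to bound $M_k(f_*)$. Since $b(0)=b(1)=0$, for $j\ne i$ and smooth $\psi$ we have $D_j\psi(Y_i)=\psi(Y_i)-\psi(Y_i-b(x_j)/n)$. For $J\not\ni i$, the function $D_J\psi(Y_i)$ is therefore an iterated difference with steps at most $1/n$, and
\[
\|D_J\psi(Y_i)\|\le n^{-|J|}\|\psi^{(|J|)}\| .
\]
For $\partial_if_*=|s(x_i)|h(Y_i)$, the sum in~\eqref{eq:M} is thus at most $\binom{n-1}{k}n^{-k}k!\,m_k\le m_k$. For $l\ne i$ we have $\partial_lf_*=\varphi(x_i)b'(x_l)h'(Y_i)/n$. There are at most $n^k/k!$ sets $J\not\ni l$ without $i$, and together they contribute at most $\|b'\|(k+1)m_{k+1}/n$. There are at most $n^{k-1}/(k-1)!$ such sets with $i$, and since $\|D_i\varphi\|\le1$ they contribute at most $\|b'\|km_k/n$. By~\eqref{eq:admissible}, $M_k(f_*)\le\mu_k$ for all $k$ once $n\ge C\|b'\|$. This proves~\eqref{eq:member}.

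Let $G(\omega,\xi,\zeta)$ be the $i$-th output of the estimator on $f_{0,\xi,\zeta}$. These losses have $g_i=0$, so
\begin{equation}\label{eq:second}
\E_\omega\big[G(\omega,y,\zeta)^2\big]\le v^2\qquad\text{for every fixed }|y|\le1,\ \|\zeta\|_\infty\le\tfrac14 .
\end{equation}

\medskip\noindent\emph{Step 3: at the sample, $f_*$ looks like a shift of $(\xi,\zeta)$.}
Fix $\omega$ and put $r(x)=f_*(x)-d\,\chi(x_i)$. By the definition of $d$ we have $\partial_ir(X)=0$. The numbers $\alpha=r(X)/(n-1)$ and $\gamma_j=\partial_jr(X)$, $j\ne i$, are $O(1/n)$. Define
\[
\psi_j(y)=\alpha+\gamma_j(y-X_j)-\frac{\alpha+\gamma_j(p_j-X_j)}{p_j(1-p_j)+(p_j-X_j)^2}\,(y-X_j)^2 .
\]
This quadratic has value $\alpha$ and slope $\gamma_j$ at $X_j$, and it has mean zero under $\Bernoulli(p_j)$. Hence $\psi_j(y)=\Delta_{j1}(y-p_j)+\Delta_{j2}(y^2-p_j)$. The coefficients are $O(1/n)$ because $p_j\in[p_0,1-p_0]$, so the vector $\Delta=\Delta(\omega)$ has Euclidean norm $|\Delta|=O(n^{-1/2})$.

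The function $\sum_{j\ne i}\psi_j(x_j)$ has the same value and gradient at $X$ as $r$. Consequently $f_{\theta,\xi,\zeta}$ and $f_{0,\,\xi+\theta d,\,\zeta+\theta\Delta}$ have the same value and gradient at $X$, and both have expectation zero. The $i$-th output on $f_{\theta,\xi,\zeta}$ is therefore $G(\omega,\xi+\theta d,\zeta+\theta\Delta)$.

We now draw $\xi$ and $\zeta$ independently of each other and of $\omega$. The entries of $\zeta$ are independent with density $4\cos^2(2\pi z)$ on $[-\frac14,\frac14]$; denote their joint density by $\lambda$. The density $q$ of $\xi$ is the symmetric trapezoid on $[-1+H,1-H]$ whose two ramps have width $\ell=2\sqrt H$. Its height is $\bar q=1/(2-2H-\ell)$. By~\eqref{eq:member} and the bias bound for $\theta=\pm1$,
\begin{equation}\label{eq:gap}
2\varphi(1)h(0)-2\beta\le\E\big[G(\omega,\xi+d,\zeta+\Delta)-G(\omega,\xi-d,\zeta-\Delta)\big].
\end{equation}

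\medskip\noindent\emph{Step 4: the shift of $\zeta$ is negligible.}
The function $\sqrt\lambda$ is Lipschitz with compact support. Its partial derivatives are orthogonal in $L^2$, and each has norm $2\pi$. So for a fixed vector $z$ the shifted density $\lambda_z=\lambda(\cdot-z)$ satisfies $\|\sqrt{\lambda_z}-\sqrt\lambda\|_{L^2}\le2\pi|z|$. Factoring $\lambda_z-\lambda=(\sqrt{\lambda_z}-\sqrt\lambda)(\sqrt{\lambda_z}+\sqrt\lambda)$ and applying Cauchy--Schwarz, we get, for any $F$ with finite second moments,
\[
\big|\E F(\zeta+z)-\E F(\zeta)\big|\le2\pi|z|\Big(\sqrt{\E F(\zeta+z)^2}+\sqrt{\E F(\zeta)^2}\Big).
\]
Apply this conditionally on $(\omega,\xi)$, with $F=G(\omega,\xi+\theta d,\cdot)$ and $z=\theta\Delta$, and then average using Jensen's inequality. Both unconditional second moments are $O(1)$. The first is that of the output on a loss in $\F_n(\mu)$, so it is at most $1/\tau+(1+\beta)^2$. For the second, given $\omega$ the variable $\xi+\theta d$ has a density bounded by $\bar q$ and supported in $[-1,1]$, so~\eqref{eq:second} gives the bound $2\bar qv^2$. Hence deleting $\pm\Delta$ changes the right-hand side of~\eqref{eq:gap} by $O(n^{-1/2})$.

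\medskip\noindent\emph{Step 5: the shift of $\xi$.}
Let $A\subseteq[-1,1]$ be the $H$-neighborhood of the two ramps. Its length is at most $2(\ell+2H)$. The density $q$ is $(\bar q/\ell)$-Lipschitz and locally constant off the ramps. As $|d|\le H$, we have $|q(y-d)-q(y+d)|\le2|d|(\bar q/\ell)\mathbf 1_A(y)$. By Cauchy--Schwarz for each fixed $y$ and by~\eqref{eq:second},
\begin{align*}
\E\big[G(\omega,\xi+d,\zeta)-G(\omega,\xi-d,\zeta)\big]
&=\int\E\big[G(\omega,y,\zeta)\,(q(y-d)-q(y+d))\big]\dd y\\
&\le\frac{4\bar q(\ell+2H)}{\ell}\,v\sqrt{\E[d^2]}=2\kappa(H)\,v\sqrt{\E[d^2]} .
\end{align*}
Together with~\eqref{eq:d},~\eqref{eq:gap} and Step~4, this gives
\[
\varphi(1)h(0)-\beta\le\kappa(H)\,v\sqrt{\|h\|_*^2+H^2/n}+O(n^{-1/2}).
\]
Let $n\to\infty$, then $\eps\to0$ so that $\varphi(1)\to1$, and finally $\beta\to B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
The polynomials in $\Hc_R$ are uniformly dense in $\Hc_R$: approximate $h^{(k)}$ in $L^1$ by polynomials bounded by $k!$ and integrate $k$ times. So the supremum in~\eqref{eq:ck} may be restricted to polynomials.

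\medskip\noindent\emph{The constants.}
By~\eqref{eq:cheb} with $\tau=1$, we have $h(0)\le\|h\|_*+k^{2k}$ on $\Hc_R$ for $R\ge4k^2$. Thus $c_k\le c_k(R)\le k^{2k}$ for such $R$.

For the lower estimate let $S(t)=\sin(\sqrt t)/\sqrt t=\sum_{l\ge0}(-t)^l/(2l+1)!$. Induction on $k$, with one integration by parts at each step, gives Poisson's integral
\[
S^{(k)}(t)=\frac{(-1)^k}{4^kk!}\int_0^1(1-u^2)^k\cos(u\sqrt t)\dd u .
\]
Hence
\begin{equation}\label{eq:sinc}
\max_{t\ge0}|S^{(k)}(t)|=|S^{(k)}(0)|=\frac{k!}{(2k+1)!}.
\end{equation}
With $a=1+\frac1{2k}$, the function $h(t)=(2k+1)!\,a^{-2k}S(a^2t)$ lies in every $\Hc_R$ and has $\|h\|_*\le h(0)/a$. Therefore $c_k\ge h(0)(1-1/a)=(2k)!\,a^{-2k}\ge(2k)!/e$.

For $k=1$, the function $h(t)=\max(3-t,0)$ has $h(0)=3$ and $\|h\|_*\le2$, so $c_1=1$.

For $k=2$, write $Q_2(u)=16(u-\frac58)^2-\frac54$. Put $u_1=\frac58+\sqrt{5/128}<1$ and $u_2=\frac58+2\sqrt{5/128}<1.03$. Let $\tilde Q$ equal $Q_2$ on $[0,u_1]$, equal $-16(u_2-u)^2$ on $[u_1,u_2]$, and vanish afterwards. Values and slopes match at $u_1$ and $u_2$, so $\tilde Q'$ is $32$-Lipschitz. We have $\sqrt u\,|\tilde Q(u)|\le1$ everywhere, since this holds for $Q_2$ on $[0,1]$ and $|\tilde Q|\le\frac58$ on $[u_1,u_2]$. Then $h(t)=16\tilde Q(t/16)$ lies in every $\Hc_R$, with $h(0)=80$ and $\|h\|_*\le64$. So $c_2=16$.

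\medskip\noindent\emph{Upper bound on $B_{k,M}$.}
Let $R=2p_0/\tau$, with $\tau$ so small that $R\ge4k^2$. In $C[0,R]\times\Real$, the convex set $\{(\sqrt t\,h,\ h(0)-c_k(R)):h\in\Hc_R\}$ is disjoint from the open convex cone $\{(y,z):z>\|y\|\}$. By the Hahn--Banach theorem, some continuous linear functional is positive on the cone and nonpositive on the set. Normalize it to equal $1$ at $(0,1)$. By the Riesz theorem it is $(y,z)\mapsto z-\int y\dd m$ for a signed measure $m$, and positivity on the cone gives $|m|([0,R])\le1$. Since $\Hc_R=-\Hc_R$,
\[
\Big|h(0)-\int h(t)\sqrt t\dd m(t)\Big|\le c_k(R)\qquad\text{for all }h\in\Hc_R .
\]
The measure $\sqrt t\dd m$ is nonzero, because $\Hc_R$ contains all constants. Its image under $t\mapsto\tau t$ is a rule with $\bar t=2p_0$ and $\Gamma\le\tau^{-1/2}$. For this rule all $a_j=1$, so Lemma~\ref{lem:moments} bounds the variance by $1/\tau$. If $h$ is the polynomial of that lemma and $M_k(f)\le M$, then $h(\tau\,\cdot)/(M\tau^k)\in\Hc_R$. Hence
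\[
B_{k,M}(\tau)\le c_k(2p_0/\tau)\,M\tau^k=(c_k+o(1))M\tau^k .
\]

\medskip\noindent\emph{Lower bound on $B_{k,M}$.}
Let $0<\eps<c_k$ and $R=1/\tau\ge16k^2$. Since $c_k(R)\ge c_k$, there is a polynomial $P\in\Hc_R$ with $P(0)-\|P\|_*\ge c_k-\eps>0$. We first bound $P$ independently of $R$. Applying~\eqref{eq:cheb} with its parameter equal to $4$ gives
\[
\|P\|_*\le P(0)\le\tfrac12\|P\|_*+(4k^2)^k ,
\]
so $\|P\|_*\le2(4k^2)^k$. This bounds $|P|$ on $[1,R]$. On $[0,1]$, $P$ differs by at most $k!$ from its interpolant at the points $1,\dots,k$. So $\|P\|$ is also bounded by a constant depending only on $k$.

Apply Lemma~\ref{lem:lower} to $h(t)=M\tau^kP(t/\tau)$ on $[0,1]$. Condition~\eqref{eq:admissible} holds because $m_k\le M$, $M>0$, and the other entries of $\mu$ are infinite. We have $H=O(\tau^k)$, so $\kappa(H)\to1$, and $\|h\|_*=M\tau^{k+1/2}\|P\|_*$. Using $B_{k,M}\le1$, we obtain
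\[
\frac{B_{k,M}(\tau)}{M\tau^k}\ge P(0)-\kappa(H)\sqrt{1+\tau}\,\|P\|_*\ge c_k-\eps-o(1).
\]
As $\eps$ is arbitrary, the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Take $\bar t=1$, so that all $a_j=1$, and the Lagrange rule with the $k$ nodes $\cos^2\frac{r\pi}{2k-1}$, $r=0,\dots,k-1$. It is exact on polynomials of degree less than $k$. By~\eqref{eq:signs} with $m=k-1$, its cost is $Q_{k-1}(0)=2k-1$. If $M_k(f)=0$, the polynomial of Lemma~\ref{lem:moments} has degree less than $k$. So the estimator is unbiased and has variance at most $(2k-1)^2$.

Conversely, suppose that the estimators exist for some $V$, and let $1/\tau>V$. Then $B_{k,0}(\tau)=0$. The polynomial $h=\eps Q_{k-1}$ has $m_k=m_{k+1}=0$, $h(0)=(2k-1)\eps$ and $\|h\|_*\le\eps$. For small $\eps>0$, Lemma~\ref{lem:lower} gives $2k-1\le\kappa(\eps\|Q_{k-1}\|)\,\tau^{-1/2}$. Letting $\eps\to0$ and then $1/\tau\to V$ yields $V\ge(2k-1)^2$.
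\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gevrey}]
Choose $c>0$ with $\rho c^{2+\gamma}\le1/e$ and $2c^2\le p_0$, and let $k=\lfloor c\,\tau^{-1/(2+\gamma)}\rfloor$. For small $\tau$ we have $k\ge1$ and $2k^2\tau\le p_0$. Theorem~\ref{thm:upper} then applies with all $a_j=1$ and gives
\[
B_\mu(\tau)\le(\rho k^{2+\gamma}\tau)^k\le e^{-k}.
\]

For the lower bound put $y=(16/(\rho\tau))^{1/(2+\gamma)}$, $H=e^{-(2+\gamma)y}$ and $h(t)=H\,S(16t/\tau)$. Then $h(0)=\|h\|=H$ and $\|h\|_*\le H\sqrt\tau/4$. By~\eqref{eq:sinc} and $(2k+1)!\ge(k!)^2$, for every $k\ge1$,
\[
\frac{m_k}{\mu_k}=\frac{H(16/\tau)^k}{(2k+1)!\,\rho^k(k!)^\gamma}\le H\Big(\frac{y^k}{k!}\Big)^{2+\gamma}\le1 .
\]
For fixed $\tau$ the same estimate shows that $km_k/\mu_k$ is bounded in $k$, and $(k+1)m_{k+1}\le(16/\tau)m_k$. So~\eqref{eq:admissible} holds. For small $\tau$, Lemma~\ref{lem:lower} gives
\[
B_\mu(\tau)\ge H\big(1-\tfrac14\kappa(H)\sqrt{1+\tau}\big)\ge H/2 ,
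\]
which is of the claimed order.
\end{proof}

\end{document}
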